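\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tV}{\widetilde V}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Optimal actuator location near the critical degeneracy]{The Cost of Optimal Actuator Location for Degenerate Parabolic Equations near the Critical Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst-case cost of approximate control for $y_t-(x^\alpha y_x)_x+ay=\chi_{(\tau,T)}\chi_\omega u$ on $(0,1)$ as $\alpha\uparrow2$. The actuator $\omega$ is a measurable set of positive measure kept away from the origin, and the potential $a$ is bounded and H\"older continuous at the origin. The tolerance $e^{-T(1/4+a(0))}$ is critical. Above it the cost stays bounded. Below it the logarithm of the cost is asymptotic to an explicit multiple of $(2-\alpha)^{-2}$. For $H^2$ targets vanishing at $x=1$ we also compute the next two terms, of orders $(2-\alpha)^{-4/3}$ and $(2-\alpha)^{-1}$, which involve the first Airy zero and $\zeta(1/2)$. The actuator first appears in the third term, and only through its essential infimum. This gives the value of the optimal actuator location problem to the same accuracy.
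\end{abstract}

\maketitle

\section{Introduction}

Diffusion coefficients that vanish at the boundary occur in models of boundary layers, climate and gene frequencies; see \cite{CMV16}. The standard example is $(x^\alpha y_x)_x$ on $(0,1)$. When the control acts on an interval away from the origin, the equation is null controllable if and only if $\alpha<2$; see \cite{CMV08,CMV20}.

The choice of the control region is itself an optimization problem, studied for the heat equation in \cite{GXY,PTZ,TZ}, among other works. Liu, Wu and Yang \cite{LWY} formulated it for the degenerate equation. Their actuator has prescribed measure, avoids a fixed neighborhood $(0,\epsilon)$ of the degeneracy point, and must bring every initial state of the unit ball within a tolerance $\varepsilon_0$ of a target. They assume $\alpha<2$ and use the observability inequality behind null controllability. Yet their problem asks only for approximate control, which remains possible for each single initial state when $\alpha=2$. We therefore ask:
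\begin{quote}
\emph{Does the optimal cost in \cite{LWY} survive the limit $\alpha\uparrow2$? If not, how fast does it grow, and how much can be saved by placing the actuator well?}
\end{quote}

The closest earlier result is due to Cannarsa, Martinez and Vancostenoble \cite{CMV20}. They bound the cost of \emph{null} control from above and below, with leading factors $\exp(C/(T(2-\alpha)^2))$ and different constants $C$ on the two sides. For the heat equation, the cost of approximate control was estimated in \cite{FZ}. For null control in a short time $T$, Gaussian estimates give the lower exponent $r^2/(4T)$, where $r$ is the largest distance to the actuator \cite{Mi,BHT}. The exact exponent for boundary null control of the one-dimensional heat equation is now known, by the upper bound of Dard\'e and Ervedoza \cite{DE} and a recent lower bound of Lissy; see the account in \cite{Gl}. We know of no earlier result on the limit $\alpha\uparrow2$ at a fixed positive tolerance.

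For bounded potentials that are H\"older continuous at the origin, we find the critical tolerance and the exact leading exponent below it. For $H^2$ targets vanishing at $x=1$, we expand the logarithm of the cost up to an error $o((2-\alpha)^{-1})$. This precision is needed to answer the question, because the first two terms are the same for all actuators.

Several of our tools are classical. We pass between heat and wave equations by transmutation, as in \cite{Mi,EZ}. The holomorphic extension of reachable states to a sector goes back to \cite{AHS}. Exponential weights and complex time are used for heat kernels in \cite{Da}, and the Phragm\'en--Lindel\"of principle in \cite{CS}. The constant $\zeta(1/2)$ comes from Chernoff's overshoot formula \cite{Ch}, and its role as a shift of the boundary is familiar from \cite{Si,BGK}. The main difficulty is the upper bound. In Liouville coordinates, the potential varies by an amount of order one over a distance of order $(2-\alpha)^{-1}$. A direct Gronwall estimate then loses a factor $e^{C/(2-\alpha)}$, which is the size of the term we want to compute. We avoid this loss by a weighted estimate in which the first-order effect of the potential cancels.

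Section 2 states the problem and the results. Section 3 determines how far toward the origin the control must reach. Section 4 computes the cost of reaching that far. Section 5 proves the main results.

\section{Problem formulation and main results}

Let $\Omega=(0,1)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ scalar product and norm. For $\alpha\in[1,2)$, let $Av=(x^\alpha v_x)_x$ with domain
\[
\mathcal D(A)=\big\{v\in L^2(\Omega)\cap H^2_{\rm loc}((0,1]) : x^{\alpha/2}v_x,\ (x^\alpha v_x)_x\in L^2(\Omega),\ v(1)=(x^\alpha v_x)(0)=0\big\}.
\]
This operator is self-adjoint and nonpositive \cite{CMV20}. For $0\le\tau<T$ and a measurable set $\omega\subset\Omega$ of positive measure, consider
\begin{equation}\label{state}
\begin{cases}
y_t-Ay+a(x)y=\chi_{(\tau,T)}(t)\chi_\omega(x)u, &(x,t)\in\Omega\times(0,T),\\
y(1,t)=(x^\alpha y_x)(0,t)=0, &t\in(0,T),\\
y(x,0)=y_0(x), &x\in\Omega .
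\end{cases}
\end{equation}
All data are real. Given $y_d\in L^2(\Omega)$ and $\varepsilon_0>0$, the cost of $\omega$ is
\[
N_\alpha(\omega)=\sup_{\|y_0\|\le1}\ \inf\big\{\|u\|_{L^2(\Omega\times(\tau,T))} : \|y(T)-y_d\|\le\varepsilon_0\big\}.
\]
Fix $\epsilon,\lambda\in(0,1)$, and let $W$ be the family of measurable sets $\omega\subset(\epsilon,1)$ with $|\omega|=\lambda(1-\epsilon)$. The problem of \cite{LWY} is
\[
{\bf (OP)}\qquad \overline N_\alpha=\inf_{\omega\in W}N_\alpha(\omega).
\]
We let $\alpha\uparrow2$ and keep all other data fixed. We use the following assumptions.
\begin{itemize}
\item[{\bf(H1)}] $a\in L^\infty(\Omega)$, and $|a(x)-a_0|\le Cx^{\mu_0}$ a.e.\ for some $a_0\in\R$ and $C,\mu_0>0$.
\item[{\bf(H2)}] $y_d\in H^2(\Omega)$ and $y_d(1)=0$.
\end{itemize}

\begin{remark}
Assumption {\bf(H1)} holds if $a$ is analytic on $[0,1]$. We never need the infimum in {\bf(OP)} to be attained, and we use no result of \cite{LWY}.
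\end{remark}

Put
\[
n=\frac2{2-\alpha},\qquad x_\omega=\operatorname{ess\,inf}\omega,\qquad
\varepsilon_c=e^{-T(1/4+a_0)},\qquad b=-\zeta(\tfrac12)\sqrt{\frac{2T}\pi}>0,
\]
where $\zeta$ is the Riemann zeta function. Let $-\mathfrak a=-2.338\ldots$ be the largest zero of the Airy function. For $\varepsilon_0<\varepsilon_c$, set
\[
k=\Big(\frac1T\log\frac1{\varepsilon_0}-a_0\Big)^{1/2},\qquad \theta=\frac1{2k}\in(0,1).
\]

\begin{theorem}\label{main}
Assume {\bf(H1)}, {\bf(H2)} and $0<\varepsilon_0<\varepsilon_c$. Let $\omega\subset\Omega$ be measurable, with $|\omega|>0$ and $x_\omega>0$. Then, as $\alpha\uparrow2$,
\begin{equation}\label{expansion}
\log N_\alpha(\omega)=\frac{\pi(1-\theta)}{8(T-\tau)}
\Big[(1-\theta)n^2-2^{4/3}\theta\,\mathfrak a\,n^{4/3}+2\big(2\theta+b+\log x_\omega\big)n\Big]+o(n).
\end{equation}
The same formula, with $\epsilon$ in place of $x_\omega$, holds for $\log\overline N_\alpha$.
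\end{theorem}

\begin{theorem}\label{threshold}
Assume {\bf(H1)}. Let $y_d\in L^2(\Omega)$, and let $\omega\subset\Omega$ have positive measure.
\begin{itemize}
\item[(i)] If $\varepsilon_0<\varepsilon_c$ and $x_\omega>0$, then
\[
\lim_{\alpha\uparrow2}(2-\alpha)^2\log N_\alpha(\omega)=\lim_{\alpha\uparrow2}(2-\alpha)^2\log\overline N_\alpha=\frac{\pi(1-\theta)^2}{2(T-\tau)}.
\]
\item[(ii)] If $\varepsilon_0>\varepsilon_c$, then $N_\alpha(\omega)$ and $\overline N_\alpha$ stay bounded as $\alpha\uparrow2$.
\item[(iii)] If $\omega$ contains an interval $(0,x_1)$, then $N_\alpha(\omega)$ stays bounded as $\alpha\uparrow2$, for every $\varepsilon_0>0$.
\end{itemize}
\end{theorem}

By (iii), the blow-up of $\overline N_\alpha$ is caused by the exclusion of $(0,\epsilon)$. The gain from choosing the location is as follows.

\begin{corollary}\label{location}
Assume {\bf(H1)}, {\bf(H2)} and $0<\varepsilon_0<\varepsilon_c$. For each fixed $\omega\in W$,
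\[
\lim_{\alpha\uparrow2}(2-\alpha)\log\frac{N_\alpha(\omega)}{\overline N_\alpha}=\frac{\pi(1-\theta)}{2(T-\tau)}\log\frac{x_\omega}\epsilon .
\]
If $\omega_\alpha\in W$ and $N_\alpha(\omega_\alpha)\le e^{o(n)}\overline N_\alpha$, then $x_{\omega_\alpha}\to\epsilon$.
\end{corollary}

\begin{remark}
The volume fraction $\lambda$ does not appear in \eqref{expansion}. We do not determine the shape of a nearly optimal actuator beyond its left end, nor whether the cost stays bounded when $\varepsilon_0=\varepsilon_c$.
\end{remark}

\section{Auxiliary conclusions}

From now on {\bf(H1)} holds, $n$ is large, and $\delta=T-\tau$. Positive constants $c,C$ may change from line to line. They may depend on the fixed data and on a small parameter $\gamma$, but not on $n$.

Set $\rho=nx^{1/n}$, so that $d\rho=x^{-\alpha/2}dx$. The map $v\mapsto x^{\alpha/4}v$ is unitary from $L^2(\Omega,dx)$ onto $L^2((0,n),d\rho)$. It carries $-A+a$ to
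\[
L=-\partial_\rho^2+V_0+a,\qquad V_0(\rho)=\frac{\nu^2-1/4}{\rho^2},\qquad \nu=\frac n2-1 .
\]
For $\nu\ge1$ the origin is in the limit point case, so $L$ is the Friedrichs realization. By Hardy's inequality its form domain is $H^1_0(0,n)$, and its resolvent is compact. We keep the names $a,y_d,\omega$ for the transformed objects. Define
\[
\Phi u=\int_0^\delta e^{-tL}\chi_\omega u(t)\,dt,\qquad
\cK=\{y_d-e^{-TL}y_0:\|y_0\|\le1\}.
\]
Then $(\Phi^*\eta)(t)=\chi_\omega e^{-tL}\eta$ for $0<t<\delta$, and
\[
N_\alpha(\omega)=\sup_{g\in\cK}\inf\{\|u\|:\|\Phi u-g\|\le\varepsilon_0\}.
\]
By the separation theorem, there is a control with $\|u\|\le K$ and $\|\Phi u-g\|\le\varepsilon$ if and only if
\begin{equation}\label{dual}
\langle g,\eta\rangle\le K\|\Phi^*\eta\|+\varepsilon\|\eta\|\quad\text{for all real }\eta\in L^2 .
\end{equation}

Let $p_t(s)=(4\pi t)^{-1/2}e^{-s^2/4t}$. If $L_0$ is a Dirichlet Schr\"odinger operator with nonnegative potential, then $\cos(s\sqrt{L_0})$ enlarges supports by at most $|s|$; see \cite{CS}. The spectral theorem gives
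\begin{equation}\label{kannai}
e^{-tL_0}\cos(s\sqrt{L_0})=\int_\R p_t(s-s')\cos(s'\sqrt{L_0})\,ds'.
\end{equation}

We shall use the following result \cite{Ch,Si,CP}. For a centered Gaussian random walk with step variance $\sigma^2$, the expected overshoot at the first passage over the level $s\ge0$ is bounded in $s$ and tends to $-\zeta(\frac12)\sigma/\sqrt{2\pi}$ as $s\to\infty$.

\begin{lemma}\label{milne}
There is a continuous function $v$ on $[0,\infty)$ with $\inf v>0$ such that
\[
v(s)=\int_0^\infty p_{2T}(s-s')v(s')\,ds'\quad(s\ge0),\qquad \lim_{s\to\infty}(v(s)-s)=b .
\]
\end{lemma}

\begin{proof}
Start the walk with step density $p_{2T}$, of variance $4T$, at $s\ge0$. Let $-q(s)$ be the mean of its first negative value. Then $q$ is positive and bounded, and $q(s)\to b$. Conditioning on the first step gives
\[
q(s)=\int_0^\infty p_{2T}(s-s')q(s')\,ds'-\int_{-\infty}^0p_{2T}(s-s')s'\,ds'.
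\]
Add the identity $s=\int_\R p_{2T}(s-s')s'\,ds'$ and take $v(s)=s+q(s)$. Continuity follows from the equation.
\end{proof}

Let $\cB=-\partial_\rho^2+V_0$ on $L^2(0,\infty)$, and let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. We use standard facts about Bessel functions from \cite[Chapter 10]{NIST}, in particular
\begin{equation}\label{zero}
j_\nu=\nu+\mathfrak a\,(\nu/2)^{1/3}+O(\nu^{-1/3}).
\end{equation}

\begin{lemma}\label{shift}
Let $k_\nu\to k>0$ as $\nu\to\infty$, and let $0<|\gamma|<\min(1,b,\inf v)$. Put $\rho_1=j_\nu/k_\nu-b-\gamma$. For large $\nu$, the operator norm $\|\chi_{(0,\rho_1)}e^{-T\cB}\|$ is at most $e^{-Tk_\nu^2}$ if $\gamma>0$, and at least $e^{-Tk_\nu^2}$ if $\gamma<0$.
\end{lemma}

\begin{proof}
{\it Step 1. The kernel.} The operator $P=e^{2T(k_\nu^2-\cB)}$ has the positive symmetric kernel
\[
P(\rho,\rho')=e^{2Tk_\nu^2}p_{2T}(\rho-\rho')\sqrt{2\pi z}\,e^{-z}I_\nu(z),\qquad z=\frac{\rho\rho'}{4T}.
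\]
Poisson's integral for $I_\nu$ can be written as
\[
\sqrt{2\pi z}\,e^{-z}I_\nu(z)=\frac1{\Gamma(\nu+\frac12)}\int_0^{2z}e^{-w}w^{\nu-1/2}\Big(1-\frac w{2z}\Big)^{\nu-1/2}dw .
\]
This quantity is at most $1$. By the law of large numbers for the gamma distribution, it tends to $e^{-2Tk^2}$ when $\nu^2/(2z)\to2Tk^2$. In the variables $s=\rho_1-\rho$ and $s'=\rho_1-\rho'$, we therefore have
\begin{equation}\label{kernel}
P(s,s')\le Cp_{2T}(s-s'),\qquad P(s,s')\to p_{2T}(s-s')\ \text{locally uniformly}.
\end{equation}
Since $I_\nu'=I_{\nu+1}+\nu I_\nu/z\le(1+\nu/z)I_\nu$, we also have
\begin{equation}\label{ratio}
\partial_{s'}\log P(s,s')\ge\frac{s-s'}{4T}-\frac{\nu+1/2}{\rho_1-s'} .
\end{equation}

Let $\phi_\nu(s)$ be the multiple of $\sqrt\rho J_\nu(k_\nu\rho)$ whose $s$-derivative equals $1$ at its zero $s=-b-\gamma$. It is positive on $[0,\rho_1)$, and $P\phi_\nu=\phi_\nu$ by Weber's integral. Moreover, $\phi_\nu''=(V_0-k_\nu^2)\phi_\nu$. The coefficient tends to zero locally uniformly in $s$, by \eqref{zero}, and is bounded for $\rho\ge\nu/k_\nu$. For $\rho<\nu/k_\nu$, the function $\sqrt\rho J_\nu(k_\nu\rho)$ increases with $\rho$. Hence
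\begin{equation}\label{phi}
|\phi_\nu(s)|\le Ce^{C|s|},\qquad \phi_\nu(s)\to\phi_\infty(s):=s+b+\gamma\ \text{locally uniformly}.
\end{equation}

{\it Step 2. A barrier.} Choose $s_0>0$ with $|v(s)-s-b|\le|\gamma|/8$ for $s\ge s_0$. Let $s_1>s_0+1$ be a large number, fixed below. Choose $\sigma\in(0,\frac12)$ with $\sigma v\le\frac18$ on $[0,s_1]$, and then $s_2>s_1$ with $\sigma v\ge1$ on $[s_2,\infty)$. Put
\[
w_1=(1+\sigma\gamma)v+\gamma/4\ \text{ on }[0,\infty),\qquad w_1=0\ \text{ on }(-\infty,0).
\]
Then $w_1>0$ on $[0,\infty)$. The function $(\phi_\infty-w_1)/\gamma$ is at least $\frac12$ on $[s_0,s_1]$ and negative on $[s_2,\infty)$. Define $w$ by
\[
w=w_1\ \ (s\le s_1),\qquad \frac w\gamma=\min\Big(\frac{w_1}\gamma,\frac{\phi_\nu}\gamma\Big)\ \ (s_1<s\le s_2),\qquad w=\phi_\nu\ \ (s>s_2).
\]
As $\nu\to\infty$, it converges locally uniformly to a function $w_\infty$ with $w_\infty/\gamma\le w_1/\gamma$. We claim that
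\begin{equation}\label{barrier}
(w-Pw)/\gamma\ge0\quad\text{on }[0,\rho_1)\text{ for large }\nu .
\end{equation}

Suppose first that $s\in[0,s_2]$ and $w(s)=w_1(s)$. By \eqref{kernel}, \eqref{phi} and Lemma \ref{milne}, uniformly in such $s$,
\[
\frac{(w-Pw)(s)}\gamma\ge\frac{(w_1-p_{2T}*w_1)(s)}\gamma-o(1)=\frac14\int_s^\infty p_{2T}-o(1)>0 .
\]

At any other point of $[0,\rho_1)$ we have $s>s_1$ and $w(s)=\phi_\nu(s)$. The left side of \eqref{barrier} then equals $Pf(s)$, where $f=(\phi_\nu-w)/\gamma$. For large $\nu$, we have $f\ge0$ on $[s_0,\rho_1)$ and $f\ge\frac14$ on $[s_0,s_0+1]$. For $s'<s_0$ we have $f(s')\ge-C_0e^{C_0|s'|}$, with $C_0$ independent of $s_1$ and $\sigma$. By \eqref{ratio},
\[
\partial_{s'}\log P(s,s')\ge\Lambda:=\frac{s_1-s_0-1}{4T}-2k\qquad(s'\le s_0+1).
\]
If $\Lambda>C_0$, it follows that
\[
Pf(s)\ge P(s,s_0)\Big(\frac14-C_0\int_{-\infty}^{s_0}e^{-\Lambda(s_0-s')+C_0|s'|}ds'\Big).
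\]
Fix $s_1$ so large that the bracket is positive. This proves \eqref{barrier}.

{\it Step 3. Conclusion.} Write $\chi=\chi_{(0,\rho_1)}$. The function $w=\chi w$ is bounded and positive on $(0,\rho_1)$. If $\gamma>0$, Schur's test and \eqref{barrier} give $\|\chi P\chi\|\le1$. If $\gamma<0$, then $\langle Pw,w\rangle\ge\|w\|^2$, so $\|\chi P\chi\|\ge1$. Finally, $\|\chi P\chi\|=e^{2Tk_\nu^2}\|\chi e^{-T\cB}\|^2$.
\end{proof}

We can now identify the part of the interval that may be left uncontrolled.

\begin{proposition}\label{depth}
Assume {\bf(H2)} and $\varepsilon_0<\varepsilon_c$. Put
\[
\rho_*=\frac{j_\nu}k-b,\qquad m(\rho)=\sup_{g\in\cK}\|g\|_{L^2(0,\rho)}.
\]
For every small $\gamma>0$ there is $c>0$ such that, for large $n$,
\[
m(\rho_*-\gamma)<\varepsilon_0-\frac cn,\qquad m(\rho_*+\gamma)>\varepsilon_0+\frac cn .
\]
\end{proposition}

\begin{proof}
Note that $\rho_*/n\to\theta$. Fix $\theta<\theta'<\theta''<1$. For $\rho<\theta''n$ we have $x<(\theta'')^n$. On this interval, both $\sup|a-a_0|$ and the $L^2$ norm of $y_d$ are $O(e^{-cn})$. Replacing $a$ by $a_0$ there changes $e^{-TL}$ by $O(e^{-cn})$ in norm.

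Add the same large constant to the modified operator and to $\cB+a_0$. For data supported in $(0,\theta'n)$, their waves agree for $|s|<(\theta''-\theta')n$. By \eqref{kannai}, their semigroups at time $T$ differ by $O(e^{-cn^2})$ on such data of unit norm. Taking adjoints, we get
\[
m(\rho)=e^{-a_0T}\|\chi_{(0,\rho)}e^{-T\cB}\|+O(e^{-cn}),\qquad \rho\le\theta'n .
\]
Apply Lemma \ref{shift} with $\pm\gamma/2$ in place of $\gamma$, and with $k_\nu$ defined by $j_\nu/k_\nu=j_\nu/k\mp\gamma/2$. Then $\rho_1=\rho_*\mp\gamma$ and $\pm(k_\nu^2-k^2)\ge c/n$. Since $e^{-T(a_0+k^2)}=\varepsilon_0$, both inequalities follow.
\end{proof}

\section{The cost of reaching a given distance}

\subsection{The lower bound}

The next estimate says that a bounded state reached by a control of norm at most $e^{\pi r^2/8\delta}$ is negligible beyond distance $r+\gamma$ from the actuator.

\begin{proposition}\label{lower}
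Let $\gamma>0$ and $\omega\subset(\rho_0,n)$. There are $c,C,r_0>0$, depending only on $\gamma$, $\delta$ and $\|a\|_\infty$, such that for $r_0\le r<\rho_0-\gamma$ and all $u$,
\[
\|\Phi u\|_{L^2(0,\rho_0-r-\gamma)}\le Ce^{-c\sqrt r}\big(\|\Phi u\|+e^{-\pi r^2/8\delta}\|u\|\big).
\]
\end{proposition}

\begin{proof}
{\it Step 1. Reduction to the line.} Replacing $L$ by $L+\|a\|_\infty$ and $u(t)$ by $e^{t\|a\|_\infty}u(t)$, we may assume that the potential is nonnegative. Put $d=r+\gamma$, and let $\eta$ be a unit vector supported in $(0,\rho_0-d)$. The function $g_t(s)=\langle\chi_\omega u(t),\cos(s\sqrt L)\eta\rangle$ is even, is bounded by $\|u(t)\|$, and vanishes for $|s|<d$. By \eqref{kannai},
\begin{equation}\label{Z}
Z(s):=\langle\Phi u,\cos(s\sqrt L)\eta\rangle=f(d-s)+f(d+s),
\end{equation}
where
\[
f(s)=\int_0^\delta\!\!\int_0^\infty p_t(s+s')g_t(d+s')\,ds'dt .
\]
If $|\arg s|<\pi/4$ and $s'\ge0$, then $\Re(s+s')^2\ge\Re s^2+s'^2$. Hence $F(w)=f(\sqrt{4\delta w})$ is holomorphic for $\Re w>0$, and
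\[
|F(w)|\le\sqrt\delta\,\|u\|\,e^{-\Re w}.
\]
In particular $B=\sup_{s\ge0}|f(s)|$ is finite.

{\it Step 2. The maximum principle.} Put $q=r^2/4\delta$. On $D=\{\Re w>0\}\setminus(0,q]$ define, with principal branches,
\[
\Psi(w)=w\sqrt{1-q^2/w^2}-q\arccos(q/w).
\]
Then $\Re\Psi\le\Re w+q$ in $D$. The boundary values of $\Re\Psi$ are $0$ on both sides of the slit and $-\pi q/2$ on the imaginary axis. Thus $Fe^\Psi$ is bounded, and the Phragm\'en--Lindel\"of principle gives
\[
|Fe^{\Psi}|\le B+M\ \text{ in }D,\qquad M=\sqrt\delta\,e^{-\pi r^2/8\delta}\|u\| .
\]
For real $w>q$, the function $\Psi$ is increasing, and
\[
\Psi(w)=\int_q^w\sqrt{1-q^2/t^2}\,dt\ge\frac{2(w-q)^{3/2}}{3\sqrt w}.
\]
Taking $w=d^2/4\delta$, we obtain
\begin{equation}\label{far}
|f(s)|\le e^{-c\sqrt r}(B+M),\qquad s\ge d .
\end{equation}

{\it Step 3. Absorption.} For $0\le s\le d$, \eqref{Z} gives $f(s)=Z(d-s)-f(2d-s)$, and $|Z|\le\|\Phi u\|$. Together with \eqref{far}, this yields $B\le\|\Phi u\|+e^{-c\sqrt r}(B+M)$. So $B\le2\|\Phi u\|+M$ for large $r$. Finally, $\langle\Phi u,\eta\rangle=2f(d)$, and \eqref{far} completes the proof.
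\end{proof}

\subsection{The upper bound}

Let $x_0\in(0,1)$ be a Lebesgue density point of $\omega$, and put $\rho_0=nx_0^{1/n}=n+\log x_0+o(1)$. Let $\rho_1=\rho_1(n)$ satisfy $\rho_1/n\to\theta\in(0,1)$, and put $r=\rho_0-\rho_1$. Define
\[
V_1=V_0-\frac1r\int_{\rho_1}^{\rho_0}V_0\,d\rho,\qquad V_2=a-a_0,\qquad \tV=V_1+V_2,\qquad \tL=-\partial_\rho^2+\tV .
\]
The difference $\tL-L$ is a constant, bounded uniformly in $n$. We have $\tV\ge-C$ on $(0,n)$, and $|V_1|+|V_2|\le C$ on $(\rho_1,n)$. Since $V_1$ decreases and $d\rho\le dx/x$, assumption {\bf(H1)} gives
\begin{equation}\label{V}
\int_{\rho_1}^{\rho_0}V_1=0,\qquad \int_\rho^{\rho_0}V_1\le0\ \ (\rho_1\le\rho\le\rho_0),\qquad \int_{\rho_1}^n\big(|V_1'|+|V_2|\big)\le C .
\end{equation}
Finally, set
\[
h=n^{-2/3},\qquad Q=n^2\int_h^{h+n^{-2}}e^{-t\tL}dt .
\]

\begin{proposition}\label{upper}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for large $n$ and all $\eta\in L^2(0,n)$,
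\[
\|Q\eta\|_{L^2(\rho_1,n)}\le e^{-cn^{1/3}}\big(\|\eta\|+e^{\pi(r+2\gamma)^2/8\delta}\|\Phi^*\eta\|\big).
\]
\end{proposition}

\begin{proof}
By density we may take $\eta$ to be a finite sum of eigenfunctions. Then
\[
\varphi(t)=n^2\int_0^{n^{-2}}e^{-(t+t')\tL}\eta\,dt'
\]
is entire in $t$, and $\varphi(h)=Q\eta$. Put
\[
\kappa=n^{1/4},\qquad R_1=\frac r{2\kappa},\qquad r_2=r+2\gamma,\qquad \delta'=\delta-n^{-2},\qquad I=(\rho_0-1,n),
\]
\[
X=\|e^{2\kappa(\rho-\rho_1)}\varphi(h)\|_{L^2(\rho_1,n)},\qquad M=X+\|\eta\|+e^{\pi r_2^2/8\delta}\|\Phi^*\eta\| .
\]
It suffices to prove that $X\le e^{-cn^{1/3}}M$, since the term $X$ in $M$ can then be absorbed. The spectral theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{basic}
\|\varphi(t)\|\le CM\ \ (0\le\Re t\le1),\qquad
\|\varphi(t)\|_{L^2(\omega)}\le CnMe^{-\pi r_2^2/8\delta'}\ \ (0\le t\le\delta').
\end{equation}

{\it Step 1. A bound at large complex times.} We show that
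\begin{equation}\label{arc}
\|\varphi(t)\|_{L^2(I)}\le M\exp\Big(C\kappa-\frac{r^2}4\Re\frac1t\Big)\qquad\text{if }\Re t\ge0,\ \big||t|-R_1\big|\le1 .
\end{equation}
If $\Re t\le h$, this follows from \eqref{basic}, because $r^2h/R_1^2\le C$. Otherwise write $z=t-h=|z|e^{i\vartheta}$ with $|\vartheta|<\pi/2$.

Let $\psi=0$ on $(0,\rho_1)$, and $\psi(\rho)=\int_{\rho_1}^\rho(\kappa^2+\tV)^{1/2}$ for $\rho\ge\rho_1$. Then $0\le\psi\le2\kappa(\rho-\rho_1)_+$ and $\psi'^2-\tV\le\kappa^2$. By \eqref{V},
\[
\psi(\rho_0)=\kappa r+\frac1{2\kappa}\int_{\rho_1}^{\rho_0}\tV+O(n\kappa^{-3})=\kappa r+O(\kappa).
\]
Hence $\psi\ge\kappa r-C\kappa$ on $I$. The function $w(l)=e^{\psi\cos\vartheta}\varphi(h+le^{i\vartheta})$ satisfies
\begin{align*}
\frac12\frac d{dl}\|w\|^2
&\le-\cos\vartheta\int\Big(|w_\rho|^2+(\tV-\psi'^2\cos^2\vartheta)|w|^2-2|\sin\vartheta|\,\psi'|w||w_\rho|\Big)d\rho\\
&\le\cos\vartheta\int(\psi'^2-\tV)|w|^2d\rho\le\kappa^2\cos\vartheta\,\|w\|^2 .
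\end{align*}
Since $\|w(0)\|\le CM$, we obtain
\[
\|\varphi(t)\|_{L^2(I)}\le M\exp\big(C\kappa-(\kappa r-\kappa^2|z|)\cos\vartheta\big).
\]
Now
\[
\kappa r-\kappa^2|z|=\frac{r^2}{4|z|}-\frac{\kappa^2(R_1-|z|)^2}{|z|}=\frac{r^2}{4|z|}+O(1),
\]
and $r^2|1/z-1/t|\le C$. This proves \eqref{arc}.

{\it Step 2. A bound on the actuator.} On $\{\Re t>0,\ |t|<R_1\}\setminus(0,\delta']$, consider the bounded holomorphic $L^2$-valued function
\[
\exp\Big(\frac{r_2^2}{4\delta'}\arcsin\frac{\delta'}t\Big)\chi_{\omega\cap I}\,\varphi(t).
\]
The real part of the arcsine is $\pi/2$ on the slit and $0$ on the imaginary axis. On $|t|=R_1$ the exponent equals $r^2/(4t)+O(\kappa)$. By \eqref{basic}, \eqref{arc} and the Phragm\'en--Lindel\"of principle, the norm of this function is at most $Me^{C\kappa}$.

If $w=\sin(w_1+iw_2)$ with $0\le w_1\le\pi/2$, then $\Re w=\sin w_1\cosh w_2$ and $\cosh^2w_2\le1+|w|^2$. Thus $\Re\arcsin w\ge\Re w/(1+|w|^2)$, and so
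\begin{equation}\label{inside}
\|\varphi(t)\|_{L^2(\omega\cap I)}\le M\exp\Big(C\kappa-\frac{r_2^2\Re t}{4(|t|^2+\delta^2)}\Big),\qquad \Re t>0,\ |t|<R_1 .
\end{equation}

{\it Step 3. Passage to the wave equation.} Let $U(s)=\tL^{-1/2}\sin(s\tL^{1/2})\varphi(h)$, defined by its power series. Let $\Gamma_R$ be the upward imaginary axis, indented to the right along $|\sigma|=1/(4R)$. For $s>0$ and $j\ge0$,
\begin{equation}\label{contour}
\partial_s^{2j}U(s)=\frac1{4i\sqrt\pi}\int_{\Gamma_R}\sigma^{-3/2}e^{\sigma s^2}\varphi^{(j)}\Big(h+\frac1{4\sigma}\Big)d\sigma .
\end{equation}
To verify this, expand $\varphi^{(j)}$ at $h$ and use
\[
\frac1{2\pi i}\int_{\Gamma_R}\sigma^{-l-3/2}e^{\sigma s^2}d\sigma=\frac{s^{2l+1}}{\Gamma(l+3/2)} .
\]
The point $z=1/(4\sigma)$ runs over the boundary of the half-disc $\{\Re z>0,\ |z|<R\}$. There $|e^{\sigma s^2}|=\exp(s^2\Re z/4R^2)$. Also $\int_{\Gamma_R}|\sigma|^{-3/2}|d\sigma|\le C\sqrt R$.

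Let $j\le3$ and $0<s\le r+\gamma$. We estimate $\varphi^{(j)}(h+z)$ by Cauchy's formula on discs of radius $n^{-2}$. This costs a power of $n$, since the exponents in \eqref{arc} and \eqref{inside} vary by $O(1)$ on such discs.

First take $R=R_1$. Using \eqref{basic} on the diameter, \eqref{arc} on the arc, and $(s^2-r^2)/R_1\le C\kappa$, we get
\begin{equation}\label{apriori}
\|\partial_s^{2j}U(s)\|_{L^2(I)}\le Me^{C\kappa}.
\end{equation}

Next put $\ell=r_2-s\in[\gamma,n]$, and take $R=(1+\delta)\sqrt{n/\ell}$. For large $n$ we have $1\le R\le R_1-1$ and $2h\le\sqrt{\ell/n}$. Therefore
\[
\frac{(R+h)^2+\delta^2}{R^2}\le1+\frac{2\ell}n\le\frac{r_2^2}{s^2}.
\]
On the contour it follows that
\[
\frac{s^2\Re z}{4R^2}-\frac{r_2^2(h+\Re z)}{4(|h+z|^2+\delta^2)}\le-\frac{r_2^2h}{4((R+h)^2+\delta^2)}\le-cn^{1/3}\ell .
\]
By \eqref{inside} and \eqref{contour},
\begin{equation}\label{small}
\|\partial_s^{2j}U(s)\|_{L^2(\omega\cap I)}\le Me^{C\kappa-cn^{1/3}\ell}.
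\end{equation}

{\it Step 4. Cauchy data at $\rho_0$.} Near $x_0$, the maps $x\mapsto\rho$ are bi-Lipschitz uniformly in $n$. So there are $l_0,c>0$ such that $(\rho_0-l_0,\rho_0+l_0)\subset I$ and $|\omega\cap(\rho_0-l,\rho_0+l)|\ge cl$ for $0<l\le l_0$. The $L^2$ norm of an affine function $\Pi$ on this intersection is at least $cl^{1/2}(|\Pi(\rho_0)|+l|\Pi'|)$. Taylor's formula then gives, for $f\in H^2(I)$,
\[
|f(\rho_0)|+|f'(\rho_0)|\le C\big(l^{-3/2}\|f\|_{L^2(\omega\cap I)}+l^{1/2}\|f''\|_{L^2(I)}\big).
\]
Apply this to $f=\partial_s^{2j}U(s)$ with $j\le2$, for which $f''=\partial_s^{2j+2}U+\tV f$. Take $l=l_0e^{-cn^{1/3}\ell/2}$, with $c$ as in \eqref{small}. By \eqref{apriori} and \eqref{small}, the right side is at most $Me^{C\kappa-cn^{1/3}\ell/4}$.

Recall that $\ell\ge\gamma$, that $\kappa=o(n^{1/3})$, and that $U$ is odd in $s$. With a smaller $c$, we conclude that
\begin{equation}\label{cauchy}
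|\partial_s^jU(s,\rho_0)|+|\partial_s^j\partial_\rho U(s,\rho_0)|\le Me^{-cn^{1/3}}e^{-2\kappa(r-|s|)},\qquad |s|\le r+\gamma,
\end{equation}
for $j=0,2,4$. Interpolation of derivatives on intervals of length one extends this to $j=1,3$, after decreasing $c$ again.

{\it Step 5. Growth of stationary solutions.} Let $Y_0(\rho,\xi)$ and $Y_1(\rho,\xi)$ solve $-Y''+\tV Y=\xi^2Y$, with Cauchy data $(1,0)$ and $(0,1)$ at $\rho_0$. We claim that
\begin{equation}\label{wkb}
|Y_0(\rho,\xi)|+|Y_1(\rho,\xi)|\le e^{2\kappa(\rho_0-\rho)+C\kappa},\qquad \rho_1\le\rho\le n,\quad \Im\xi=-2\kappa .
\end{equation}
Put $q=i\xi$, so that $\Re q=2\kappa$, and let $\mu=q(1+V_1/q^2)^{1/2}$. The functions $w_\pm=Y'\pm\mu Y$ satisfy
\[
w_\pm'=\pm\mu w_\pm+(V_2\pm\mu')\frac{w_+-w_-}{2\mu}.
\]
Gronwall's inequality and the last bound in \eqref{V} give $|Y(\rho)|\le C\exp\big|\int_\rho^{\rho_0}\Re\mu\big|$. Moreover,
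\[
0<\Re\mu=2\kappa+\tfrac12V_1\Re(1/q)+O(\kappa^{-3}),\qquad \Re(1/q)>0 .
\]
For $\rho\le\rho_0$, the second relation in \eqref{V} and $n\kappa^{-3}=\kappa$ yield \eqref{wkb}. For $\rho>\rho_0$, use $n-\rho_0\le C$.

{\it Step 6. Return to $\varphi(h)$.} Fix $\rho\in[\rho_1,n]$. The functions $Y_j(\rho,\cdot)$ are even, entire, of exponential type at most $|\rho-\rho_0|\le r$, and bounded on $\R$. By the Paley--Wiener--Schwartz theorem, there are even distributions $K_j$ supported in $[-r,r]$ with $Y_j(\rho,\xi)=K_j[\cos(\xi\,\cdot)]$ for all complex $\xi$. Put $f_j(s)=\partial_s\partial_\rho^jU(s,\rho_0)$ for $j=0,1$. Applying the last identity to each eigenfunction in $\varphi(h)$ gives
\[
\varphi(h)(\rho)=K_0[f_0]+K_1[f_1].
\]
Choose $\beta\in C_c^\infty(-1,r+\gamma)$ with $\beta(s)+\beta(-s)=1$ near $[-r,r]$ and $\|\beta\|_{C^2}\le C$. Since $f_j$ is even, Fourier inversion gives
\[
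K_j[f_j]=2K_j[\beta f_j]=\frac1\pi\int_{\Im\xi=-2\kappa}Y_j(\rho,\xi)\,\widehat{\beta f_j}(\xi)\,d\xi,
\]
where $\widehat f(\xi)=\int e^{-is\xi}f(s)\,ds$. On this line, \eqref{cauchy} yields
\[
|\widehat{\beta f_j}(\xi)|\le|\xi|^{-2}\int e^{-2\kappa s}|(\beta f_j)''|\,ds\le|\xi|^{-2}Me^{C\kappa-cn^{1/3}-2\kappa r}.
\]
Combining this with \eqref{wkb}, we obtain
\[
|\varphi(h)(\rho)|\le Me^{C\kappa-cn^{1/3}}e^{-2\kappa(\rho-\rho_1)}.
\]
Hence $X\le e^{-cn^{1/3}}M$ with a smaller $c$, as required.
\end{proof}

The margin in Proposition \ref{depth} is of order $1/n$, which is smaller than $h$. The next lemma shows that the smoothing by $Q$ costs only $O(h^2)$.

\begin{lemma}\label{smooth}
Assume {\bf(H2)}. Let $\beta(\rho)=\beta_0(\rho-\rho_1)$, where $\beta_0:\R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\gamma,\infty)$. Then
\[
\|g-Q(\beta g)\|^2\le\|g\|_{L^2(0,\rho_1+\gamma)}^2+Ch^2,\qquad g\in\cK .
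\]
\end{lemma}

\begin{proof}
We have $\|Ay_d\|\le C\|y_d\|_{H^2(\Omega)}$ uniformly in $\alpha$, and $L\ge-C$. Thus $\|g\|+\|\tL g\|\le C$ on $\cK$, and hence $\|g'\|\le C$. So $g_1=\beta g$ and $g_2=(1-\beta)g$ satisfy $\|\tL g_1\|+\|\tL g_2\|\le C$.

Write $Q=q(\tL)$ and $h'=h+n^{-2}/2$. For $E\ge-C$ we have $|1-q(E)|\le Ch|E|$ and $|1-q(E)-h'E|\le Ch^2E^2$. Therefore
\[
\|g-Qg_1\|^2=\|g_2+(1-Q)g_1\|^2\le\|g_2\|^2+2h'\langle g_2,\tL g_1\rangle+Ch^2 .
\]
Integration by parts gives $\langle g_2,\tL g_1\rangle=\langle\beta g_2,\tL g\rangle-\|\beta'g\|^2$. It follows that
\[
2h'\langle g_2,\tL g_1\rangle\le\|\beta g_2\|^2+Ch^2 .
\]
It remains to note that $(1-\beta)^2(1+\beta^2)\le\chi_{(0,\rho_1+\gamma)}$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\rho_\omega=nx_\omega^{1/n}$ and $r_*=\rho_\omega-\rho_*$. By \eqref{zero}, with $\nu=n/2-1$ and $1/k=2\theta$,
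\begin{equation}\label{rstar}
r_*=(1-\theta)n-\theta\,\mathfrak a\,(2n)^{1/3}+2\theta+b+\log x_\omega+o(1).
\end{equation}
Fix a small $\gamma>0$.

{\it Step 1. The lower bound.} By Proposition \ref{depth}, some $g\in\cK$ satisfies $\|g\|_{L^2(0,\rho_*+\gamma)}\ge\varepsilon_0+c/n$. If $\|\Phi u-g\|\le\varepsilon_0$, then $\|\Phi u\|\le C$ and $\|\Phi u\|_{L^2(0,\rho_*+\gamma)}\ge c/n$. Proposition \ref{lower}, with $\rho_0=\rho_\omega$ and $r=r_*-2\gamma$, gives
\[
\frac cn\le Ce^{-c\sqrt n}\big(1+e^{-\pi r^2/8\delta}\|u\|\big).
\]
Hence $N_\alpha(\omega)\ge e^{\pi(r_*-2\gamma)^2/8\delta}$ for large $n$.

{\it Step 2. The upper bound.} Choose a density point $x_0<e^\gamma x_\omega$ of $\omega$. Since $d\rho\le dx/x$, we have $\rho_0\le\rho_\omega+\gamma$. Take $\rho_1=\rho_*-2\gamma$, so that $r=\rho_0-\rho_1\le r_*+3\gamma$.

Let $g\in\cK$, and let $\beta$ be as in Lemma \ref{smooth}. For every $\eta$ we have $\langle Q(\beta g),\eta\rangle\le C\|Q\eta\|_{L^2(\rho_1,n)}$. By Proposition \ref{upper} and \eqref{dual}, there is a control with
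\[
\|u\|\le e^{\pi(r_*+5\gamma)^2/8\delta},\qquad \|\Phi u-Q(\beta g)\|\le Ce^{-cn^{1/3}} .
\]
By Lemma \ref{smooth} and Proposition \ref{depth},
\[
\|g-Q(\beta g)\|^2\le(\varepsilon_0-c/n)^2+Cn^{-4/3}.
\]
So $\|\Phi u-g\|\le\varepsilon_0$ for large $n$, uniformly in $g$. Hence $N_\alpha(\omega)\le e^{\pi(r_*+5\gamma)^2/8\delta}$.

{\it Step 3. Conclusion.} Since $\gamma$ is arbitrary,
\[
\log N_\alpha(\omega)=\frac\pi{8\delta}\big(r_*+o(1)\big)^2 .
\]
Substituting \eqref{rstar} gives \eqref{expansion}. Enlarging the actuator does not increase the cost, so
\begin{equation}\label{squeeze}
N_\alpha\big((\epsilon,1)\big)\le\overline N_\alpha\le N_\alpha\big((\epsilon,\epsilon+\lambda(1-\epsilon))\big).
\end{equation}
Both intervals have left end $\epsilon$, which proves the assertion about $\overline N_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
(i) For small $\gamma>0$, choose $\tilde y_d$ satisfying {\bf(H2)} with $\|\tilde y_d-y_d\|\le\gamma$. The cost for $(y_d,\varepsilon_0)$ lies between the costs for $(\tilde y_d,\varepsilon_0+\gamma)$ and $(\tilde y_d,\varepsilon_0-\gamma)$. Apply Theorem \ref{main} and let $\gamma\to0$, using the continuity of $\theta$ in $\varepsilon_0$.

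(ii) and (iii). We return to the variable $x$. Suppose that $\alpha_j\uparrow2$ and $N_{\alpha_j}(\omega)\to\infty$, and write $A_j$ for the corresponding operators. By \eqref{dual}, there are unit vectors $\eta_j$ such that $\varphi_j(t)=e^{t(A_j-a)}\eta_j$ satisfies
\begin{equation}\label{contra}
\|\varphi_j\|_{L^2(\omega\times(0,\delta))}\to0,\qquad \|\varphi_j(T)\|+\langle y_d,\eta_j\rangle>\varepsilon_0 .
\end{equation}

For each $x'\in(0,1)$, the $\varphi_j$ are holomorphic on $\Re t>0$ with values in $H^2(x',1)$, and are locally bounded uniformly in $j$. A subsequence therefore converges in every $C^1([x',1])$, locally uniformly in $t$. The limit $\varphi$ is holomorphic in $t$ and solves $\varphi_t=(x^2\varphi_x)_x-a\varphi$. It vanishes a.e.\ on $\omega\times(0,\delta)$. Thus $\varphi=\varphi_x=0$ at a density point $x_0$ of $\omega$, for all $t$.

On a compact interval in $(0,1]$ containing $x_0$, let $G$ be the Volterra operator that inverts $\partial_xx^2\partial_x-a$ with zero Cauchy data at $x_0$. Then $\varphi=G^l\partial_t^l\varphi$ for every $l$. In the supremum norm, $\|G^l\|\le C^l/(2l)!$ and $\|\partial_t^l\varphi(t)\|\le C_t^{l+1}l!$. Letting $l\to\infty$ gives $\varphi=0$.

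For $f\in C_c^\infty(\Omega)$ and $0<t\le T$, we have $|\langle\eta_j-\varphi_j(t),f\rangle|\le C_ft$. Hence $\eta_j\rightharpoonup0$, and \eqref{contra} implies
\begin{equation}\label{last}
\liminf_{j\to\infty}\|\varphi_j(T)\|\ge\varepsilon_0 .
\end{equation}

In case (ii), the bound $V_0\ge(\nu^2-\frac14)/n^2$ shows that $-A_j\ge\frac14-o(1)$. Thus
\[
\frac d{dt}\|\varphi_j\|^2\le-2\Big(\frac14+a_0-o(1)\Big)\|\varphi_j\|^2+2\int_\Omega|a-a_0|\,\varphi_j^2\,dx .
\]
The last integral is uniformly bounded on $(0,T)$. It tends to zero for each $t>0$, by {\bf(H1)} and the local convergence $\varphi_j(t)\to0$. Hence $\limsup\|\varphi_j(T)\|\le\varepsilon_c<\varepsilon_0$, contradicting \eqref{last}. The bound on $\overline N_\alpha$ then follows from \eqref{squeeze}.

In case (iii), \eqref{contra} and the local convergence give $\varphi_j\to0$ in $L^2(\Omega\times(0,\delta))$. Since $\|\varphi_j(T)\|\le C\|\varphi_j(t)\|$ for $0<t<\delta$, we get $\|\varphi_j(T)\|\to0$. This again contradicts \eqref{last}.
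\end{proof}

\begin{proof}[Proof of Corollary \ref{location}]
The limit follows by subtracting the two expansions in Theorem \ref{main}. Suppose that $x_{\omega_\alpha}\ge\epsilon'>\epsilon$ along a sequence $\alpha\uparrow2$. Then $N_\alpha(\omega_\alpha)\ge N_\alpha((\epsilon',1))\ge e^{cn}\overline N_\alpha$ for large $n$ along this sequence, contrary to the hypothesis.
\end{proof}

\end{document}
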